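# A Short Proof of the Error Exponents for the Nonparametric Existence and Association Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—Liu, Liang and Cui determined the exponent of the maximum error probability for two generalized likelihood (GL) tests that rely on training sequences. One test decides whether a testing sequence comes from a given set of distributions (existence), and the other decides which member produced it (association). We give a short, self-contained proof of both results. It rests on an elementary inequality for mixtures, the law of large numbers, and one identity for the Chernoff information. It uses neither the method of types, nor Sanov's theorem, nor Lagrange duality. The argument covers every limiting ratio $\beta\in[0,\infty]$ of the training and testing lengths, with no upper limit on the growth of the training length.

## I. INTRODUCTION

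We revisit two hypothesis testing problems studied by Liu, Liang and Cui [1]. There are $M$ distributions on a finite alphabet, some known exactly and the others seen only through training sequences. Given a testing sequence, the *existence problem* asks whether its source is among the $M$ distributions, and the *association problem* asks which one it is. The GL tests replace each unknown distribution by the empirical distribution of its training sequence. Theorems 1 and 2 of [1] express the error exponents of these tests as minima of weighted sums of KL divergences.

The proof in [1] first extends Sanov's theorem to several sequences, by counting types, estimating type-class probabilities from both sides, and approximating distributions by types. It then splits the resulting optimization problems into subproblems and identifies the Chernoff information by Lagrange duality. The extension assumes a subexponential training length and an error region equal to the closure of its interior. The second assumption is not checked there, and it needs care because the divergence between two empirical distributions is discontinuous.

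### A. Contributions

We reprove both theorems by a more direct route. Let $\boldsymbol x$ consist of $m$ i.i.d. samples from $p$, and let $\gamma(\boldsymbol x)$ be its empirical distribution. Comparing $p$ with the mixture $(1-\varepsilon)q+\varepsilon p$ gives, for every distribution $q$ and $0<\varepsilon<1$,

$$
P\{\gamma(\boldsymbol x)\ge(1-\varepsilon)q\}\le \exp\{-m[(1-\varepsilon)D(q\|p)-h(\varepsilon)]\},\tag{1}
$$

where $h$ is the binary entropy and the inequality inside the event is entrywise. This event describes a neighborhood of $q$ that does not depend on $p$ or $m$, and the bound has no polynomial factor. A single finite cover therefore handles all alternatives and all training lengths at once.

The cover also produces one point whose cost is at most the exponent. The lower bound on the exponent, exponential consistency, and the case $\beta=\infty$ are all read off from that point. The converse needs only the law of large numbers, and ties are broken by mixing with $q$.

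### B. Related Work

Classification with training sequences goes back to Ziv [2] and Gutman [3], who used a Neyman-Pearson criterion. In that setting, Grootveld, Chen and Gandikota [4] recently streamlined the analysis of one- and two-sample tests, using Sanov's theorem and type estimates. For the two theorems considered here, we know of no earlier proof other than that of [1].

Our tools have classical origins. Finite covers and change of measure are standard in large deviations [5]; see [6, Sec. 5.4] for their use in proving Sanov's theorem. The sets in (1) are Huber's contamination neighborhoods [7]. Inequality (1) also follows from Csiszár's bound for convex sets [8] (see also [9]) and the usual bound on the entropy of a mixture. Identity (13) and the minimax form of the Chernoff information appear in [10, Thm. 30 and the discussion after it], and Lemma 2(c) is Chernoff's converse [11]. We prove each of these in the form needed. The contribution is the way they are combined.

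### C. Organization

Section II sets up the two problems. Section III states and proves the theorems, and Section IV concludes. The appendices prove the two lemmas that are used.

## II. PROBLEM FORMULATION

Let $\Delta$ be the set of distributions on a finite alphabet $\mathcal Y$. A distribution is *positive* if its support is $\mathcal Y$. Fix distinct positive distributions $p_1,\dots,p_M$, of which the first $M_1$ are known, where $0\le M_1\le M$. For each $k>M_1$ there is a training sequence $\boldsymbol t_k$ of $\bar n$ i.i.d. samples from $p_k$. The testing sequence $\boldsymbol y$ has $n$ i.i.d. samples, and all sequences are independent. As $n\to\infty$, we assume that $\bar n\to\infty$ and $\bar n/n\to\beta\in[0,\infty]$. Logarithms are natural, and $\infty\cdot0=0$.

The KL divergence $D(q\|u)=\sum_y q(y)\log\frac{q(y)}{u(y)}$ takes values in $[0,\infty]$ and vanishes only when $q=u$. It is jointly lower semicontinuous, continuous in $u$ for fixed $q$, and jointly continuous wherever $u$ is positive. For $u\in\Delta$ and positive $p$, the Chernoff information is

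$$
C(u,p)=\max_{\lambda\in[0,1]}(-\log Z_\lambda),\qquad Z_\lambda=\sum_{y\in\operatorname{supp}u}u(y)^\lambda p(y)^{1-\lambda}.
$$

A *configuration* is a tuple $\theta=(q,q_1,\dots,q_M)\in\Delta^{M+1}$ with $q_k=p_k$ for $k\le M_1$. The configurations form a compact set $\Theta$. The *scores* and the *training divergence* of $\theta$ are

$$
s_k(\theta)=D(q\|q_k),\qquad T(\theta)=\sum_{k>M_1}D(q_k\|p_k).
$$

The observed configuration $\hat\theta$ has $q=\gamma(\boldsymbol y)$ and $q_k=\gamma(\boldsymbol t_k)$ for $k>M_1$. We write $P_p$ for the law of the data when $\boldsymbol y$ is drawn from $p$.

**Existence.** Fix $\alpha>0$. If the source of $\boldsymbol y$ is not one of the $p_k$, it is an alternative $d$ satisfying

$$
\min_k C(d,p_k)\ge\alpha.\tag{2}
$$

In the model of [1], the class $\mathcal D$ of alternatives consists of the positive $d$ satisfying (2). We also allow $\mathcal D$ to contain any other $d$ satisfying (2) for which

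$$
p_k(\operatorname{supp}d)\ne e^{-\alpha}\quad\text{for all }k.\tag{3}
$$

Positive distributions satisfy (3) automatically. We assume that $\mathcal D$ is nonempty, since otherwise there is nothing to test. The GL test sets $\delta=1$ if $\hat\theta$ lies in

$$
E=\{\theta:\min_k s_k(\theta)\le\alpha\},
$$

and $\delta=0$ otherwise. Its maximum error probability is

$$
P_e(\delta)=\max\Big\{\sup_{d\in\mathcal D}P_d(\delta=1),\ \max_jP_{p_j}(\delta=0)\Big\}.
$$

**Association.** Here $M\ge2$, and the source of $\boldsymbol y$ is one of the $p_j$. The GL test outputs an index $\sigma$ minimizing $s_k(\hat\theta)$, with ties broken by any rule. Its maximum error probability is $P_e(\sigma)=\max_jP_{p_j}(\sigma\ne j)$.

The *lower* and *upper exponents* of a sequence $a_n$ are the limit inferior and limit superior of $-\frac1n\log a_n$. When they agree, their common value is the *exponent*. The lower exponent of a finite sum or maximum of nonnegative sequences is the least of their lower exponents.

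## III. MAIN RESULTS

We write infima where [1] writes minima, since they need not be attained.

### A. Existence Problem

**Theorem 1** ([1, Thm. 1]). *The exponent of $P_e(\delta)$ exists and equals $e=\min\{e_1,e_2\}$, where*

$$
e_1=\inf_{d\in\mathcal D,\ \theta\in E}\{D(q\|d)+\beta T(\theta)\},\qquad
e_2=\min_j\inf_{\theta\notin E}\{D(q\|p_j)+\beta T(\theta)\}.
$$

*If $\beta>0$, then $e>0$. If $\beta=\infty$ or $M_1=M$, then $e=\alpha$. This value is optimal: no test has upper exponent greater than $\alpha$, even if it knows every $p_k$.*

The optimization problem in [1] is written over all $d\in\Delta$ satisfying (2). Theorem 1 covers that class too, except for the finitely many $\alpha$ at which (3) can fail. Some exception is necessary. For $M=M_1=1$, $p_1=(\frac23,\frac13)$ and $\alpha=\log\frac32$, the distribution $d=(1,0)$ satisfies (2), yet $P_d(\delta=1)=1$ for every $n$.

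### B. Association Problem

**Theorem 2** ([1, Thm. 2 and Cor. 2]). *The exponent of $P_e(\sigma)$ exists and equals $e=\min_{i\ne j}e_{i,j}$, where:*

- *for $i,j\le M_1$, $\ e_{i,j}=C(p_i,p_j)$;*
- *for $i\le M_1<j$,*
$$e_{i,j}=\inf\{D(q\|p_j)+\beta D(q_j\|p_j):\ D(q\|p_i)\le D(q\|q_j)\};$$
- *for $j\le M_1<i$,*
$$e_{i,j}=\inf_{q_i}\{C(q_i,p_j)+\beta D(q_i\|p_i)\};$$
- *for $i,j>M_1$,*
$$e_{i,j}=\inf\{D(q\|p_j)+\beta D(q_i\|p_i)+\beta D(q_j\|p_j):\ D(q\|q_i)\le D(q\|q_j)\}.$$

*If $\beta>0$, then $e>0$. If $\beta=\infty$, then $e=C^*:=\min_{i\ne j}C(p_i,p_j)$, and no test has a greater upper exponent.*

If $\beta=0$ and $M_1<M$, both exponents are zero, as in [1, Cors. 1 and 3]. To see this, take $q=q_M=d$ in $e_1$, and $q=q_M=p_1$ in $e_{M,1}$.

### C. Technical Proofs

For a nonempty set $\mathcal P\subseteq\Delta$, define the *cost*

$$
J_{\mathcal P}(\theta)=\inf_{p\in\mathcal P}D(q\|p)+\beta T(\theta),
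$$

and write $J_p$ when $\mathcal P=\{p\}$. If $\beta<\infty$ and $p$ is positive, then $J_p$ is continuous.

Call $\theta$ *exact* if $q_k=p_k$ for all $k$. The scores are continuous at exact configurations. Every other configuration has positive cost if $\beta>0$, and infinite cost if $\beta=\infty$.

Let $P_\theta$ be the law under which $\boldsymbol y$ is drawn from $q$ and each $\boldsymbol t_k$ from $q_k$.

**Lemma 1.**

*(a) If $A\subseteq\Theta$ and $\sup_{p\in\mathcal P}P_p(\hat\theta\in A)$ has lower exponent $r<\infty$, then $J_{\mathcal P}(\theta)\le r$ for some $\theta$ in the closure $\operatorname{cl}A$.*

*(b) If $J_p(\theta)<c<\infty$, then $P_p(B_n)\ge e^{-nc}\big(P_\theta(B_n)-o(1)\big)$ for any events $B_n$.*

*(c) Under $P_\theta$, each $s_k(\hat\theta)$ converges in probability to $s_k(\theta)\in[0,\infty]$.*

*Proof.* See Appendix A. □

**Lemma 2.** *Let $u\in\Delta$, and let $p$ be positive.*

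*(a) Every $q$ satisfies $\max\{D(q\|u),D(q\|p)\}\ge C(u,p)$, and some $w$ satisfies $D(w\|u)\le D(w\|p)=C(u,p)$. Moreover, $C(\cdot,p)$ is continuous.*

*(b) If $C(u,p)\ge\alpha$ and $p(\operatorname{supp}u)\ne e^{-\alpha}$, then $D(q\|p)\le\alpha$ implies $D(q\|u)\ge\alpha$.*

*(c) For any events $B_n$, the upper exponent of $P_u(B_n)+P_p(B_n^c)$ is at most $C(u,p)$.*

*Proof.* See Appendix B. □

Let $e_-\le e_+$ denote the lower and upper exponents of $P_e$ for the test at hand. Lemma 1(b) and (c) give the following rule.

> **Rule (S).** If the scores of $\theta$ satisfy strict inequalities that force a wrong decision when the source is $p$, then $e_+\le J_p(\theta)$.

Indeed, the observed scores satisfy the same inequalities with $P_\theta$-probability tending to one. To make inequalities strict, we use

$$
D\big(q\,\|\,(1-\varepsilon)u+\varepsilon q\big)\le\min\{(1-\varepsilon)D(q\|u),\ \log(1/\varepsilon)\},\qquad 0<\varepsilon<1.\tag{4}
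$$

The first bound is concavity of the logarithm. The second holds because the mixture is at least $\varepsilon q$.

*Proof of Theorem 1.* Put $\mathcal P=\{p_1,\dots,p_M\}$, so that $e_1=\inf_EJ_{\mathcal D}$ and $e_2=\inf_{E^c}J_{\mathcal P}$.

*Step 1: exact configurations.* By Lemma 2(b),

$$
D(q\|p_k)\le\alpha\ \text{ for some }k\quad\Longrightarrow\quad J_{\mathcal D}(\theta)\ge\alpha.\tag{5}
$$

Hence $J_{\mathcal D}\ge\alpha$ at exact points of $E$. At an exact point of $\operatorname{cl}(E^c)$, continuity of the scores gives $D(q\|p_k)\ge\alpha$ for all $k$, so $J_{\mathcal P}\ge\alpha$ there.

The segment from $p_1$ to a member of $\mathcal D$ contains a point $d$ with $\min_kC(d,p_k)=\alpha$, by continuity. This $d$ is either positive or the endpoint, so it belongs to $\mathcal D$. Apply Lemma 2 to $d$ and the minimizing $p_k$. Part (c) shows that every test has $e_+\le\alpha$. Part (a) gives an exact point $(w,p_1,\dots,p_M)\in E$ with $J_d\le\alpha$, so $e\le\alpha$.

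*Step 2: $e_-\ge e$.* The set $E$ is closed, by lower semicontinuity. Lemma 1(a), applied to the error type with the smaller lower exponent, gives a point $\theta$ such that

$$
\theta\in E\ \text{ and }\ J_{\mathcal D}(\theta)\le e_-,\qquad\text{or}\qquad\theta\in\operatorname{cl}(E^c)\ \text{ and }\ J_{\mathcal P}(\theta)\le e_-.\tag{6}
$$

If $\theta$ is exact, Step 1 gives $e_-\ge\alpha\ge e$. Otherwise $\beta<\infty$, so $J_{\mathcal P}$ is continuous, and (6) again gives $e_-\ge e$. When $\beta>0$, the cost in (6) is positive in both cases, so $e_->0$.

*Step 3: $e_+\le e$.* If $\beta=\infty$ or $M_1=M$, only exact configurations have finite cost, and Step 1 gives $e=\alpha\ge e_+$.

Now let $\beta<\infty$. The set $E^c$ is defined by strict inequalities, so $e_+\le e_2$ by (S). Take $\theta\in E$, with $s_k(\theta)\le\alpha$. If $k\le M_1$, then $J_{\mathcal D}(\theta)\ge\alpha\ge e_+$ by (5). If $k>M_1$, replace $q_k$ by $(1-\varepsilon)q_k+\varepsilon q$, which makes $s_k<\alpha$ by (4). Applying (S) for each $d\in\mathcal D$ and letting $\varepsilon\to0$ gives $e_+\le J_{\mathcal D}(\theta)$, since $T$ is continuous. Thus $e_+\le e_1$. □

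*Proof of Theorem 2.* For $i\ne j$, let $F_{i,j}=\{\theta:s_i(\theta)\le s_j(\theta)\}$. All four cases of the theorem say that

$$
e_{i,j}=\inf_{\theta\in F_{i,j}}J_{p_j}(\theta).\tag{7}
$$

To check this, set $q_k=p_k$ for $k\notin\{i,j\}$, which is optimal. When $j\le M_1$, also minimize over $q$ using the following consequence of Lemma 2(a):

$$
\min\{D(q\|p_j):D(q\|q_i)\le D(q\|p_j)\}=C(q_i,p_j).\tag{8}
$$

*Step 1: exact configurations.* By (8), the least value of $J_{p_j}$ at exact points of $F_{i,j}$ is $C(p_i,p_j)$. This is positive, since the minimum in (8) is attained and $p_i\ne p_j$. Hence $e\le C^*$ and $C^*>0$. Lemma 2(c), with $u=p_i$, $p=p_j$ and $B_n=\{\sigma\ne i\}$, shows that every test has $e_+\le C^*$.

*Step 2: $e_-\ge e$.* An error under $p_j$ implies $\hat\theta\in F_{i,j}$ for some $i\ne j$. The union bound and Lemma 1(a) therefore give $i\ne j$ and $\theta\in\operatorname{cl}F_{i,j}$ with $J_{p_j}(\theta)\le e_-$.

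If $\theta$ is exact, it lies in $F_{i,j}$ by continuity of the scores, so $e_-\ge C^*\ge e$. Otherwise $\beta<\infty$, and continuity of $J_{p_j}$ gives $e_-\ge e$. When $\beta>0$, the cost of $\theta$ is positive in both cases, so $e_->0$.

*Step 3: $e_+\le e$.* If $\beta=\infty$, only exact configurations have finite cost, so $e=C^*\ge e_+$.

Now let $\beta<\infty$. If $i,j\le M_1$, then $e_{i,j}\ge C^*\ge e_+$. For any other pair, by (S) and continuity of $J_{p_j}$, it suffices to approximate each $\theta\in F_{i,j}$ by configurations with $s_i<s_j$. Only ties $s_i=s_j$ need attention. If the common value is zero, then $q=q_i=q_j$, and a small change of $q$ makes the value positive while keeping the tie. So assume that $s_i=s_j>0$.

- If $i>M_1$, replace $q_i$ by $(1-\varepsilon)q_i+\varepsilon q$. By (4), this strictly lowers $s_i$, even when $s_i=\infty$.
- If $i\le M_1<j$, then $s_j=s_i<\infty$, so $\operatorname{supp}q\subseteq\operatorname{supp}q_j$. Thus $u=(q_j-\varepsilon q)/(1-\varepsilon)$ is a distribution for small $\varepsilon$. By (4), $s_j\le(1-\varepsilon)D(q\|u)$, so replacing $q_j$ by $u$ strictly raises $s_j$.

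Letting $\varepsilon\to0$ completes the proof. □

## IV. CONCLUSION

The existence and association exponents of [1] follow from the same three steps. The Chernoff identity settles the exact configurations, a finite cover by mixture neighborhoods bounds the exponent from below, and a change of measure bounds it from above. The first step also shows that, when $\beta=\infty$, the GL tests are optimal among all tests.

## APPENDIX A
## PROOF OF LEMMA 1

We first prove (1). If $q$ charges a letter that $p$ does not, the event has probability zero. Otherwise, discard the letters outside $\operatorname{supp}p$ and put $u=(1-\varepsilon)q+\varepsilon p$. On the event, $\gamma(\boldsymbol x)=(1-\varepsilon)q+\varepsilon v$ for some distribution $v$. Using $u\ge(1-\varepsilon)q$ in the first sum below and $u\ge\varepsilon p$ in the second, we get

$$
\frac1m\log\frac{u^m(\boldsymbol x)}{p^m(\boldsymbol x)}
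=(1-\varepsilon)\sum_yq(y)\log\frac{u(y)}{p(y)}+\varepsilon\sum_yv(y)\log\frac{u(y)}{p(y)}
\ge(1-\varepsilon)D(q\|p)-h(\varepsilon).\tag{9}
$$

Solving for $p^m(\boldsymbol x)$ and summing over the event proves (1), because $\sum_{\boldsymbol x}u^m(\boldsymbol x)\le1$.

(a) Put $\phi_\varepsilon(a)=\max\{0,(1-\varepsilon)a-h(\varepsilon)\}$. This function is nondecreasing, vanishes at $0$, and tends to $a$ as $\varepsilon\to0$.

Suppose that $J_{\mathcal P}>r$ throughout $\operatorname{cl}A$. For each $\theta\in\operatorname{cl}A$, we can then choose $\varepsilon$ so small that

$$
r_\theta:=\phi_\varepsilon\Big(\inf_{p\in\mathcal P}D(q\|p)\Big)+\beta\sum_{k>M_1}\phi_\varepsilon\big(D(q_k\|p_k)\big)>r.\tag{10}
$$

This includes $\beta=\infty$, since for small $\varepsilon$ the sum vanishes if and only if $\theta$ is exact. The set

$$
V_\theta=\{\theta'\in\Theta:\ q'\ge(1-\varepsilon)q,\ \ q_k'\ge(1-\varepsilon)q_k\text{ for all }k\}\tag{11}
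$$

is a neighborhood of $\theta$ in $\Theta$, because each entrywise constraint is either vacuous or strict at $\theta$. By (1) and independence, $\sup_{p\in\mathcal P}P_p(\hat\theta\in V_\theta)$ has lower exponent at least $r_\theta$. Finitely many $V_\theta$ cover the compact set $\operatorname{cl}A$. Hence $r$ is at least the minimum of finitely many $r_\theta$, contradicting (10).

(b) Under $P_\theta$, the law of large numbers gives

$$
L_n:=\frac1n\log\frac{P_\theta(\text{data})}{P_p(\text{data})}
=\sum_y\gamma(\boldsymbol y)(y)\log\frac{q(y)}{p(y)}+\frac{\bar n}{n}\sum_{k>M_1}\sum_y\gamma(\boldsymbol t_k)(y)\log\frac{q_k(y)}{p_k(y)}
\ \longrightarrow\ J_p(\theta)\tag{12}
$$

in probability, where the sums run over the supports of $q$ and $q_k$. If $\beta=\infty$, finiteness of the cost makes $\theta$ exact, and the training terms vanish identically. Therefore

$$
P_p(B_n)\ge e^{-nc}P_\theta\big(B_n\cap\{L_n\le c\}\big)\ge e^{-nc}\big(P_\theta(B_n)-o(1)\big).
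$$

(c) Under $P_\theta$, we have $\hat\theta\to\theta$ in probability, and $\gamma(\boldsymbol y)$ vanishes outside $\operatorname{supp}q$. Only letters in $\operatorname{supp}q$ therefore contribute to $s_k(\hat\theta)$. Each contribution converges, because $(a,b)\mapsto a\log(a/b)$ is continuous into $(-\infty,\infty]$ at points with $a>0$. □

## APPENDIX B
## PROOF OF LEMMA 2

For $\lambda\in[0,1]$, let $w_\lambda=u^\lambda p^{1-\lambda}/Z_\lambda$ on $\operatorname{supp}u$, and zero elsewhere. The inequalities claimed for $q$ in (a) and (b) are trivial if $D(q\|u)=\infty$. For all other $q$,

$$
\lambda D(q\|u)+(1-\lambda)D(q\|p)=D(q\|w_\lambda)-\log Z_\lambda\ \ge\ -\log Z_\lambda.\tag{13}
$$

(a) The first claim follows from (13). Next, let $\lambda$ be the least point of $[0,1]$ at which $D(w_\lambda\|u)\le D(w_\lambda\|p)$. It exists because both sides are continuous in $\lambda$ and $w_1=u$. Either $\lambda=0$ or the two sides are equal. In both cases, (13) with $q=w_\lambda$ gives

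$$
D(w_\lambda\|p)=-\log Z_\lambda\le C(u,p).
$$

Equality holds by the first claim, so we may take $w=w_\lambda$.

We have shown that $C(u,p)=\min_q\max\{D(q\|u),D(q\|p)\}$, an infimum of continuous functions of $u$. By definition it is also $\sup_{0<\lambda\le1}(-\log Z_\lambda)$, a supremum of continuous functions of $u$. It is thus both upper and lower semicontinuous.

(b) Use (13) at a $\lambda$ attaining $C(u,p)$, together with $D(q\|p)\le\alpha$. If $\lambda>0$, we obtain $\lambda D(q\|u)+(1-\lambda)\alpha\ge\alpha$, as required. If $\lambda=0$, we obtain $\alpha\ge-\log Z_0=C(u,p)\ge\alpha$. Then $p(\operatorname{supp}u)=Z_0=e^{-\alpha}$, which is excluded.

(c) Take $\theta=(w,p_1,\dots,p_M)$ with $w$ from (a), and any finite $c>C(u,p)$. Both $J_u(\theta)$ and $J_p(\theta)$ are less than $c$. Applying Lemma 1(b) to $B_n$ and to $B_n^c$ and adding gives $P_u(B_n)+P_p(B_n^c)\ge e^{-nc}(1-o(1))$. □
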